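\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem*{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tY}{\widetilde Y}
\newcommand{\tN}{\widetilde N}
\newcommand{\tM}{\widetilde M}
\newcommand{\cT}{\mathcal T}

\begin{document}
\title[U-statistics under left truncation and right censoring]
{Asymptotic Normality of U-Statistics for Left Truncated and Right Censored
Data: A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sudheesh, Anjana and Xie (2021) stated a central limit theorem for inverse
probability weighted U-statistics based on left truncated and right censored
data. We show that the theorem is false as stated: the centre is wrong, the
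variance lacks a covariance term, and the moment conditions do not suffice. We
then prove a corrected theorem for the same statistic, for kernels of any
degree and on the whole time axis. The proof follows the statistic from one
censoring time to the next, starting from a complete data U-statistic. It uses
no limit theory for product-limit estimators and no martingale central limit
theorem. As an application, we obtain the null distribution of a test statistic
for competing risks.
\end{abstract}
\maketitle

\section{Introduction}
Lifetime data are seldom complete. A unit that is still working when
observation stops is right censored, and a unit that fails before observation
starts is left truncated. The power transformer records of Hong et al.\ (2009)
show both features. Since many estimators and test statistics are U-statistics,
one would like to have the limit theorem of Hoeffding (1948) for such data.

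Under right censoring alone, Stute (1995) and Akritas (2000) proved the central
limit theorem for kernels of degree one. Bose and Sen (2002) and Fern\'andez
and Rivera (2020) treated degree two. Datta et al.\ (2010) introduced inverse
probability of censoring weighted U-statistics and gave their normal limit.
Under left truncation alone, Stute and Wang (2008) treated degree one. Sudheesh
et al.\ (2021) proposed a weighted U-statistic $\widehat U_m$ for data subject
to both mechanisms. Their main result, Theorem 2.2, gives its asymptotic
distribution. (We refer throughout to the arXiv version. We have not seen the
text of the later version in the journal \emph{Statistics}.)

That theorem cannot be proved as stated, because it is false. We give three
counterexamples, one each for the centre, the variance and the moment
conditions. What we prove is the theorem for the same statistic with these
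three items corrected.

The usual route to such a result is to linearize a product-limit estimator and
then bound the remainders. Bose and Sen (2002) extend the representation of
Stute (1995) to double integrals. Fern\'andez and Rivera (2020), whose
conditions are closest to ours, apply the theorem of Akritas (2000) to the
linear part and analyse a double Kaplan--Meier integral separately. We avoid
these steps. Suppose that all lifetimes and entry times are revealed at time
zero, and that the censoring times are revealed as they occur. Then
$\widehat U_m$ is an ordinary U-statistic plus a finite sum of jumps. In every
degree this sum is a single stochastic integral, and its drift nearly cancels.
A second moment bound and dominated convergence finish the proof.

Two ingredients are borrowed. Passing the weight of a censored unit to the
survivors is the redistribution algorithm of Efron (1967). Censoring
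martingales in a filtration that contains the complete data come from Robins
and Rotnitzky (1992), Zhao and Tsiatis (1997) and Bang and Tsiatis (2000). Our
contribution is to apply them to the whole U-statistic at once, with one bound
that covers the small risk sets at both ends of the time axis.

Section 2 states the original claim and the corrected theorem. Section 3
contains the counterexamples and the application to competing risks. Section 4
concludes, and the theorem is proved in the Appendix.

\section{The U-statistics and their asymptotic distribution}
Let $X$, $C$ and $L$ be non-negative failure, censoring and truncation times
with distribution functions $F$, $G$ and $H$. We work in the standard model in
which they are independent. (Sudheesh et al.\ state only that $C$ and $L$ are
independent given $X$, but they use $P(L<x<C)$ as the probability of observing
a failure at $x$, as in the standard model.) We assume that $G$ is continuous
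and write $\bar G=1-G$ and $\Lambda_c=-\log\bar G$. The functions $F$ and $H$
may have jumps.

Let $(X_i,C_i,L_i)$, $i=1,\ldots,n$, be independent copies of $(X,C,L)$. As in
Sudheesh et al.\ (2021), $n$ includes the truncated units. Put
$T_i=\min(X_i,C_i)$, $\delta_i=I(X_i<C_i)$, $\epsilon_i=I(T_i>L_i)$ and
\begin{gather*}
Y_i(t)=I(L_i\le t\le T_i),\qquad N_i^c(t)=\epsilon_iI(T_i\le t,\delta_i=0),\\
M_i^c(t)=N_i^c(t)-\int_0^tY_i\,d\Lambda_c .
\end{gather*}
Their sums over $i$ are denoted by $Y$, $N^c$ and $M^c$. Also let
\[
y(t)=EY_1(t)=H(t)P(X\ge t)\bar G(t),\qquad K_c(t)=P(L<t<C)=H(t-)\bar G(t).
\]
We assume that $K_c(X)>0$ and $H(C)>0$ almost surely. These correspond to the
assumptions of Sudheesh et al.\ that selection probabilities and risk sets do
not vanish. All time integrals are over the interval $\cT=\{t:y(t)>0\}$.

Let $h$ be a symmetric kernel of degree $m$. The statistic under study is
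\begin{equation}\label{stat}
\widehat U_m=\binom nm^{-1}\sum_{\alpha}h(T_i:i\in\alpha)
\prod_{i\in\alpha}\frac{\delta_i\epsilon_i}{\widehat K_c(T_i)},\qquad
\widehat K_c(t)=\prod_{s\le t}\Big(1-\frac{\Delta N^c(s)}{Y(s)}\Big),
\end{equation}
where $\alpha$ runs over the $m$-element subsets of $\{1,\ldots,n\}$. We omit
from $\widehat K_c$ any factor with $Y(s)\le1$. This convention matters only
when a weight in \eqref{stat} would otherwise be infinite.

First we recall the original claim. Let $\theta=Eh(X_1,\ldots,X_m)$,
$h_1(x)=Eh(x,X_2,\ldots,X_m)$, $w_h(t)=E[h_1(X)I(X>t)]$ and
\[
\sigma_1^2=\Var\Big(\frac{h_1(X_1)\delta_1\epsilon_1}{K_c(X_1)}\Big),\qquad
\sigma_2^2=\int\frac{w_h^2}{y}\,d\Lambda_c .
\]
Conditions C1, C2 and C3 of Sudheesh et al.\ (2021) say that the kernel has a
finite mean, that $\sigma_1^2<\infty$ and that $\sigma_2^2<\infty$,
respectively. (We read the $\widehat K_c$ printed in C2 as $K_c$.) Their
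Theorem 2.2 asserts that, under C1--C3,
\begin{equation}\label{claim}
\sqrt n(\widehat U_m-\theta)\xrightarrow{d}
N\big(0,m^2(\sigma_1^2+\sigma_2^2)\big).
\end{equation}

However, $\widehat K_c$ estimates $\bar G$ and not $K_c$. The weights correct
for censoring only, and so the truncation indicators must be treated as part of
the kernel. Put $Z_i=(X_i,L_i)$ and
\begin{gather*}
g=g(Z_1,\ldots,Z_m)=h(X_1,\ldots,X_m)\prod_{i=1}^mI(L_i<X_i),\qquad
\theta_*=Eg,\\
g_1(z)=Eg(z,Z_2,\ldots,Z_m),\\
w(t)=E[g_1(Z_1)I(X_1\ge t)],\qquad u(t)=E[g_1(Z_1)I(L_1\le t\le X_1)].
\end{gather*}
We use the following conditions. The first replaces C1 and C2, and the second
is C3 for the kernel $g$.
\begin{itemize}
\item[A1:] $E\big[g^2/\bar G(X_1)\big]<\infty$,
\item[A2:] $\int (w^2/y)\,d\Lambda_c<\infty$.
\end{itemize}

\begin{theorem}\label{main}
Under A1 and A2, as $n\to\infty$,
\begin{equation}\label{rep}
\sqrt n(\widehat U_m-\theta_*)=\frac m{\sqrt n}\sum_{i=1}^n
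\Big\{\frac{g_1(Z_i)\delta_i}{\bar G(X_i)}-\theta_*
+\int\frac wy\,dM_i^c\Big\}+o_p(1).
\end{equation}
Hence $\sqrt n(\widehat U_m-\theta_*)$ converges in distribution to
$N\big(0,m^2(\tau_1^2+\tau_2^2-2\tau_{12})\big)$, where
\[
\tau_1^2=\Var\Big(\frac{g_1(Z_1)\delta_1}{\bar G(X_1)}\Big),\qquad
\tau_2^2=\int\frac{w^2}y\,d\Lambda_c,\qquad
\tau_{12}=\int\frac{wu}y\,d\Lambda_c .
\]
\end{theorem}

We shall use A1 through the function $v(t)=E[g^2I(X_1\ge t)]/\bar G(t)$. Since
$d\Lambda_c/\bar G=d(1/\bar G)$,
\begin{equation}\label{vint}
\int v\,d\Lambda_c=E\big[g^2\{1/\bar G(X_1)-1\}\big]<\infty .
\end{equation}
Next we give two cases in which the centre is the intended parameter $\theta$.

\begin{corollary}\label{cor}
\textup{(i)} If $L=0$ and $E[h^2(X_1,\ldots,X_m)/\bar G(X_1)]<\infty$, then
\[
\sqrt n(\widehat U_m-\theta)\xrightarrow{d}
N\big(0,m^2(\sigma_1^2-\sigma_2^2)\big).
\]
\textup{(ii)} Suppose $H$ is known, and let $\widehat U_m^H$ be the statistic
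\eqref{stat} with $H(T_i-)\widehat K_c(T_i)$ in place of $\widehat K_c(T_i)$.
If $E[h^2(X_1,\ldots,X_m)/\{\bar G(X_1)\prod_iH(X_i-)\}]<\infty$ and C3 holds,
then
\[
\sqrt n(\widehat U_m^H-\theta)\xrightarrow{d}
N\big(0,m^2(\sigma_1^2+\sigma_2^2-2\sigma_{12})\big),
\]
where
\[
\sigma_{12}=\int\frac{w_h(t)H(t)}{y(t)}\,
E\Big[\frac{h_1(X)I(X>t)}{H(X-)}\Big]\,d\Lambda_c(t).
\]
\end{corollary}

\begin{proof}
(i) Here $g=h$ and $u=w$. The Cauchy--Schwarz inequality gives $w^2\le vy$, so
A2 follows from \eqref{vint}. (ii) Apply the theorem to the kernel
$h/\prod_iH(x_i-)$, for which $\theta_*=\theta$ and
$g_1(Z_1)=h_1(X_1)I(L_1<X_1)/H(X_1-)$. In both cases $w=w_h$ outside a
countable set.
\end{proof}

\begin{remark}
The variance in (i) is the known one for right censored data. For $m=2$ the
hypothesis of (i) is Condition 2.1(i) of Fern\'andez and Rivera (2020). We do
not need their further conditions on the diagonal of the kernel. On the other
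hand, they allow jumps in $G$ and also obtain the degenerate limits.
\end{remark}

\begin{remark}\label{marks}
The kernel may also depend on a mark $J_i$, such as a cause of failure,
provided that $(X,J)$, $C$ and $L$ are independent. The theorem and its proof
are unchanged, with $Z_i=(X_i,L_i,J_i)$.
\end{remark}

\section{Counterexamples and a test for competing risks}
\subsection{Counterexamples}
Each example satisfies C1--C3 and the standing assumptions of Section 2.

\begin{example}[The centre]
Let $m=1$ and $h(x)=x$. Let $X$, $L$ and $C$ be uniform on $(1,2)$, $(0,2)$ and
$(2,3)$. No unit is censored, so $\widehat K_c=1$ and, almost surely,
\[
\widehat U_1=\frac1n\sum_iX_i\epsilon_i\longrightarrow E(X^2/2)=\frac76,
\qquad\text{whereas}\quad\theta=\frac32 .
\]
Thus \eqref{claim} fails, as does the consistency claimed in Theorem 2.1 of
Sudheesh et al.\ (2021). Letting $n$ count only the untruncated units does not
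help, since the limit is then $14/9$.
\end{example}

\begin{example}[The variance]
Keep $m$, $h$ and $X$. Let $L=0$ and let $C$ be uniform on $(0,1)\cup(2,3)$.
The product in \eqref{stat} telescopes, and $\widehat K_c=\sum_i\delta_i/n$ at
every failure time. So $\widehat U_1$ is the average of the uncensored
lifetimes. The $\delta_i$ are independent of the lifetimes and have mean $1/2$,
so the limit law has variance $2\Var X=1/6$. But
\[
\sigma_1^2=\Var(2X_1\delta_1)=\frac{29}{12},\qquad
\sigma_2^2=\theta^2\int_0^1\frac{d\Lambda_c}{\bar G}=\frac{27}{12},
\]
and \eqref{claim} gives the variance $14/3$. The true value is
$\sigma_1^2-\sigma_2^2$.
\end{example}

\begin{example}[The moment conditions]\label{ex3}
Let $L=0$. With probability $2^{-k}$, $k\ge1$, let $X$ be uniform on
$B_k=[2k,2k+1]$. Let $C$ have a density, with $\bar G=2^{-9k}$ on $B_k$. Let
$f$ equal $1$ on the left half of each $B_k$, $-1$ on the right half and $0$
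elsewhere. Take $h(x_1,x_2)=f(x_1)f(x_2)$. This kernel is bounded, $h_1=0$ and
$\theta=\theta_*=0$. We show that $\sqrt n\,\widehat U_2$ is not even bounded
in probability.

Take $n=k2^{10k}$ with $k\to\infty$. The number of failures observed in $B_k$
is binomial with mean $k$. So, with probability tending to one, there are two
of them, say units $a$ and $b$. By the Lemma in the Appendix, their weights
$1/\widehat K_c$ exceed $2^{9k}/k$ with probability tending to one. Condition
on all the $C_i$ and on the intervals that contain the $X_i$. This fixes all
weights and leaves the signs $f(X_i)$ independent and symmetric. Condition also
on the signs of the units other than $a$ and $b$. The average of
$f(X_a)f(X_b)\widehat U_2$ over the four remaining sign patterns is the product
of the two weights divided by $\binom n2$. Hence, with probability at least
$1/4-o(1)$,
\[
\sqrt n\,|\widehat U_2|\ge n^{-3/2}2^{18k}k^{-2}=2^{3k}k^{-7/2}
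\longrightarrow\infty .
\]
So C1--C3 must be strengthened, and no unweighted moment of $h$ is enough.
\end{example}

\subsection{Test for competing risks}
Let $J\in\{1,2\}$ be the cause of failure, as in Remark \ref{marks}. To test
the independence of $X$ and $J$, Sudheesh et al.\ (2021) use the statistic
$\widehat\Delta$ of the form \eqref{stat} whose kernel is the symmetrization of
\[
I(x_1>x_2>x_3>x_4)\{I(j_1=1,j_3=2)-I(j_1=2,j_3=1)\}.
\]
Under the null hypothesis, $g$ has conditional mean zero given all $(X_i,L_i)$.
Hence $\theta_*=0$ and $w=0$, and A2 holds. If $E[1/\bar G(X)]<\infty$, then A1
holds too, and Theorem \ref{main} gives
\[
\sqrt n\,\widehat\Delta\xrightarrow{d}
N\big(0,\,16E[g_1^2(Z_1)/\bar G(X_1)]\big).
\]
Thus the shift of the centre and the covariance term both vanish under this
null hypothesis.

\section{Conclusion}
The weighted U-statistic of Sudheesh et al.\ (2021) is asymptotically normal
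under A1 and A2. Its centre is $\theta_*$, and its variance contains a
covariance term. The parameter $\theta$ is recovered when there is no
truncation, or by reweighting when $H$ is known.

We have not treated the estimation of $\theta$ when $H$ is unknown. That calls
for a different statistic, for instance one based on the product-limit
estimator of Tsai et al.\ (1987). Also, although Example \ref{ex3} shows that
some condition beyond C1--C3 is needed, we do not claim that A1 is the weakest
one.

\section*{Appendix}
Almost surely the $C_i$ are distinct, positive, and different from every $X_j$
and $L_j$, and we work on this event. Ignoring truncation, define
\begin{gather*}
\tY_j(t)=I(T_j\ge t),\qquad \tN_j(t)=I(T_j\le t,\delta_j=0),\\
\tM_j(t)=\tN_j(t)-\int_0^t\tY_j\,d\Lambda_c ,
\end{gather*}
and let $\tY$ and $\tN$ be the sums over $j$. Then $dM_j^c=Y_j\,d\tM_j$. Since
$H(C)>0$, the measures $d\tN_j$ and $\tY_j\,d\Lambda_c$ are almost surely
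carried by $\cT$. We use the filtration
\[
\mathcal F_t=\sigma\big(Z_i,\ I(C_i\le s):\ i\le n,\ s\le t\big).
\]
The $C_i$ are independent of the $Z_i$, so the $\tM_j$ are orthogonal
martingales. We use two classical facts.
\begin{itemize}
\item[(F1)] (Andersen et al., 1993, Chapter II.) Let the $f_j$ be predictable.
Then $E\int|f_j|\,d\tN_j=E\int|f_j|\tY_j\,d\Lambda_c$. If
$E\sum_j\int f_j^2\tY_j\,d\Lambda_c$ is finite, it equals the second moment at
$t=\infty$ of the mean zero martingale $\sum_j\int_0^tf_j\,d\tM_j$.
\item[(F2)] (Hoeffding, 1948.) A U-statistic of independent and identically
distributed $Z_i$ with a square integrable kernel $g$ equals
$Eg+\frac mn\sum_i\{g_1(Z_i)-Eg\}+o_p(n^{-1/2})$. In particular it tends to
$Eg$ in probability.
\end{itemize}

Put $Y^+=\max(Y,1)$. At an observed censoring time, $1/\widehat K_c$ is
multiplied by $\rho$, where $\rho=Y/(Y-1)$ if $Y\ge2$ and $\rho=1$ otherwise.
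With $T_{\max}=\max_iT_i$, let
\[
R(t)=\frac{\bar G(t\wedge T_{\max})}{\widehat K_c(t)},\qquad
p_n(t)=E\,\frac{I(\tY(t)>0)}{Y^+(t)},\qquad
\gamma_n(b)=\int_0^bp_n\,d\Lambda_c .
\]
The following lemma does not involve the kernel. Without truncation, bounds of
this kind for $R$ are due to Gill (1983) and Zhou (1991).

\begin{lemma}
For $b\in\cT$ we have $\gamma_n(b)\to0$ and $\sup_{t\le b}|\log R(t)|=o_p(1)$.
Moreover $\gamma_n(\infty)=O(1)$ and $\sup_t|\log R(t)|=O_p(1)$.
\end{lemma}

\begin{proof}
If $Q$ is binomial with parameters $r\ge1$ and $q>0$, then
\begin{equation}\label{bin}
E\frac1{\max(Q,1)}\le E\frac2{Q+1}\le\frac2{rq}.
\end{equation}
So $p_n\le\min\{1,2/(ny)\}$, and $\gamma_n(b)\to0$ because
$\Lambda_c(b)<\infty$. Given $\tY(t)$, the variable $Y(t)$ is binomial with
parameters $\tY(t)$ and $H(t)$. By \eqref{bin} and (F1),
\[
\int_b^\infty p_n\,d\Lambda_c
\le\frac2{H(b)}E\int\frac{I(\tY>0)}{\tY}\,d\Lambda_c
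=\frac2{H(b)}E\int\frac{d\tN}{\tY^2}
\le\frac2{H(b)}\sum_{k\ge1}\frac1{k^2},
\]
since $\tY$ takes different values at different jumps of $\tN$. Next,
\[
\log R(t)=\int_0^t\log\rho\,dM^c+\int_0^t(Y\log\rho-1)I(\tY>0)\,d\Lambda_c .
\]
For $Y\ge2$ we have $1/Y\le\log\rho\le1/(Y-1)$. Hence, in all cases,
$Y\log^2\rho\le4I(\tY>0)/Y^+$ and $|Y\log\rho-1|\le2/Y^+$. Now (F1) and Doob's
inequality give
$E\sup_{t\le b}|\log R(t)|\le4\gamma_n(b)^{1/2}+2\gamma_n(b)$ for every
$b\le\infty$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{main}.}

\smallskip\noindent\emph{Step 1: The statistic as a sum of jumps.}
Write $g_\alpha=g(Z_i:i\in\alpha)$ and
\[
W_i(t)=\frac{I(C_i>t\wedge X_i)}{\widehat K_c(t\wedge X_i)},\qquad
V(t)=\binom nm^{-1}\sum_\alpha g_\alpha\prod_{i\in\alpha}W_i(t).
\]
Then $V(0)$ is the complete data U-statistic with kernel $g$, and
$V(\infty)=\widehat U_m$. The process $V$ changes only when some $\tN_j$ jumps.
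If this happens at time $t$, then $W_j$ drops to zero, every other $W_i$ with
$X_i\ge t$ is multiplied by $\rho^{Y_j}$, and the rest are unchanged.
Suppressing $t$, put
\[
b_\alpha=\binom nm^{-1}g_\alpha\prod_{i\in\alpha}W_i(t-),\qquad
k_\alpha=\sum_{i\in\alpha}I(X_i\ge t),\qquad
l_\alpha=\sum_{i\in\alpha}Y_i .
\]
The jump of $V$ is then the value of the predictable process
\[
D_j=Y_jB-A_j,\qquad B=\sum_\alpha b_\alpha(\rho^{k_\alpha}-1),\qquad
A_j=\tY_j\sum_{\alpha\ni j}b_\alpha\rho^{k_\alpha Y_j}.
\]
Since $D_j=\tY_jD_j$, we obtain the exact identity
\begin{equation}\label{identity}
\widehat U_m=V(0)+\sum_j\int D_j\,d\tM_j+\int\sum_jD_j\,d\Lambda_c .
\end{equation}
If $b_\alpha\ne0$, then $\sum_{j\in\alpha}\tY_j=k_\alpha$. Therefore
\begin{equation}\label{drift}
\sum_jD_j=\sum_\alpha b_\alpha
\big\{(Y-l_\alpha)(\rho^{k_\alpha}-1)-k_\alpha\big\}.
\end{equation}
The two terms in braces nearly cancel. Indeed $\rho^k=1+k/Y+O(Y^{-2})$ for
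$Y\ge2$, so there is a constant $c_m$ such that
\begin{equation}\label{cancel}
|\rho^k-1|+|(Y-l)(\rho^k-1)-k|\le c_m/Y^+,\qquad 0\le k,l\le m .
\end{equation}
We shall show that the last term of \eqref{identity} is negligible, and that
$nD_j$ may be replaced by $md_j$, where
\[
d_j=Y_j\,\frac wy-\tY_j\,\frac{g_1(Z_j)}{\bar G}.
\]

\smallskip\noindent\emph{Step 2: A dominating function.}
Fix $\kappa>1$ and define the predictable indicator
\[
\chi(t)=I\Big(\sup_{s<t}R(s)\le\kappa,\ n\bar G(t)\ge1/\kappa\Big).
\]
Let $\phi=v+w^2/y$, which is $\Lambda_c$-integrable by \eqref{vint} and A2.
Writing $c$ for constants that depend only on $m$ and $\kappa$, we claim that
for every $t\in\cT$
\begin{equation}\label{dom}
E[\chi(nD_1)^2]\le c\phi,\qquad
\sqrt n\,E\Big[\chi\Big|\sum_jD_j\Big|\Big]\le c\sqrt{\phi p_n}.
\end{equation}

We may assume $n\bar G(t)\ge1/\kappa$, since otherwise $\chi(t)=0$. Let
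$\xi_i=I(C_i\ge t\wedge X_i)/\bar G(t\wedge X_i)$. Given $Z_1,\ldots,Z_n$, the
$\xi_i$ are independent, have mean one and are at most $1/\bar G(t)$. Sets with
$k_\alpha=0$ contribute nothing to $A_j$, $B$ or \eqref{drift}. For the other
sets, $b_\alpha=a_\alpha r_\alpha$, where
\[
a_\alpha=\binom nm^{-1}g_\alpha I(k_\alpha\ge1)\prod_{i\in\alpha}\xi_i,\qquad
r_\alpha=\prod_{i\in\alpha}R\big((t\wedge X_i)-\big),
\]
and $\chi r_\alpha\le\kappa^m$. By symmetry,
$E[g_\alpha^2I(k_\alpha\ge1)]\le m\bar Gv$. The proportion of pairs
$(\alpha,\beta)$ with $|\alpha\cap\beta|=s$ is at most $cn^{-s}$. Averaging
first over the $\xi_i$ and then using the Cauchy--Schwarz inequality, we get
\begin{equation}\label{overlap}
\sum_{\alpha\cap\beta\ne\emptyset}E|a_\alpha a_\beta|
\le c\,\bar Gv\sum_{s=1}^m(n\bar G)^{-s}\le\frac{cv}n .
\end{equation}
As $\rho\le2$, it follows that $\sum_jE[\chi A_j^2]\le cv/n$.

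Call $\alpha$ \emph{waiting} if $L_i>t$ for all $i\in\alpha$. All waiting sets
with $g_\alpha\ne0$ have the same values $k_\alpha=m$, $l_\alpha=0$ and
$r_\alpha=R(t-)^m$. Thus \eqref{drift} and \eqref{cancel} give
\begin{equation}\label{pathwise}
\chi|B|+\chi\Big|\sum_jD_j\Big|\le\frac{cS}{Y^+},
\end{equation}
where
\[
S=|S_0|+S_1,\qquad S_0=\sum_{\alpha\text{ waiting}}a_\alpha,\qquad
S_1=\sum_{\alpha\text{ not waiting}}|a_\alpha| .
\]
In each of these sums, terms with disjoint index sets are independent. So
$S_0$ and $S_1$ have variance at most $cv/n$, by \eqref{overlap}. For the
means, $ES_1=E[|g|\,I(\min_{i\le m}L_i\le t\le\max_{i\le m}X_i)]$, and the
Cauchy--Schwarz inequality gives
\[
(ES_1)^2\le m\bar Gv\cdot m^2H(t)P(X\ge t)=m^3vy .
\]
Also $w-ES_0=E[g\,I(\min_{i\le m}L_i\le t\le X_1)]$, so
$|ES_0|\le|w|+ES_1$. Split $S_0$ and $S_1$ into their means and centred parts.
Use $E(1/Y^+)\le2/(ny)$ for the means and $Y^+\ge1$ for the centred parts. This
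yields
\begin{equation}\label{key}
nE\frac{S^2}{Y^+}\le c\Big(\frac{w^2+vy}{y}+v\Big)\le c\phi .
\end{equation}
By exchangeability, \eqref{pathwise} and \eqref{key},
\[
E[\chi(nD_1)^2]=n\sum_jE[\chi D_j^2]
\le2nE[\chi YB^2]+2n\sum_jE[\chi A_j^2]\le c\phi .
\]
Finally, $S=0$ when $\tY=0$, so $E(S/Y^+)\le\{p_nE(S^2/Y^+)\}^{1/2}$. With
\eqref{pathwise} and \eqref{key}, this proves the second half of \eqref{dom}.

\smallskip\noindent\emph{Step 3: The limit at a fixed time.}
Fix $t\in\cT$. In probability, $Y/n\to y$, so that $n(\rho^k-1)\to k/y$, and
$\max_\alpha|r_\alpha-1|\to0$ by the Lemma. The sums $\sum_\alpha|a_\alpha|$
and $n\sum_{\alpha\ni1}|a_\alpha|$ have bounded means. Hence
\[
nB=\frac1y\sum_\alpha k_\alpha a_\alpha+o_p(1)\xrightarrow{p}\frac{mw}y,\qquad
nA_1=n\tY_1\sum_{\alpha\ni1}a_\alpha+o_p(1)\xrightarrow{p}
m\tY_1\frac{g_1(Z_1)}{\bar G}.
\]
Both limits are instances of (F2), the second conditionally on $(Z_1,C_1)$. So
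$nD_1\to md_1$ in probability.

The variables $\chi(nD_1)^2$ are uniformly integrable. Indeed, since
$n/Y^+\ge1$, Jensen's inequality bounds them by a constant depending on $t$
times a convex combination of the variables $g_\alpha^2(n/Y^+)^2$. Removing the
members of $\alpha$ from the risk set can only increase $n/Y^+$, and makes it
independent of $g_\alpha$. The resulting ratio has a bounded fourth moment,
because the probability that the reduced risk set is smaller than $ny/2$ is
exponentially small. As $Eg^2<\infty$, uniform integrability follows. Also
$Ed_1^2\le2\phi<\infty$. Therefore
\begin{equation}\label{point}
E[\chi(nD_1-md_1)^2]\longrightarrow0\qquad\text{for every }t\in\cT .
\end{equation}

\smallskip\noindent\emph{Step 4: Integration over time.}
By (F1), \eqref{dom}, \eqref{point} and dominated convergence,
\[
E\Big(\frac1{\sqrt n}\sum_j\int\chi(nD_j-md_j)\,d\tM_j\Big)^2
=\int E[\chi(nD_1-md_1)^2]\,d\Lambda_c\longrightarrow0 .
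\]
By \eqref{dom} and the Cauchy--Schwarz inequality, for $b\in\cT$,
\[
\sqrt n\,E\int\chi\Big|\sum_jD_j\Big|\,d\Lambda_c
\le c\Big(\gamma_n(b)\int\phi\,d\Lambda_c\Big)^{1/2}
+c\Big(\gamma_n(\infty)\int_b^\infty\phi\,d\Lambda_c\Big)^{1/2}.
\]
Letting $n\to\infty$ and then $b\uparrow\sup\cT$, we see from the Lemma that
the left side tends to zero.

The factor $\chi$ can be dropped from both integrals unless
$\chi(T_{\max})=0$. The $\bar G(C_i)$ are uniform on $(0,1)$, so this event has
probability at most $P(\sup_tR(t)>\kappa)+1/\kappa$. By the Lemma, the bound
tends to zero as $\kappa\to\infty$, uniformly in $n$. Thus \eqref{identity},
with (F2) applied to $V(0)$, gives
\[
\sqrt n(\widehat U_m-\theta_*)=\frac m{\sqrt n}\sum_j
\Big\{g_1(Z_j)-\theta_*+\int d_j\,d\tM_j\Big\}+o_p(1).
\]
This is \eqref{rep}, by the identity of Robins and Rotnitzky (1992),
\[
\int\frac{d\tM_j}{\bar G}
=\frac{1-\delta_j}{\bar G(T_j)}-\Big(\frac1{\bar G(T_j)}-1\Big)
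=1-\frac{\delta_j}{\bar G(X_j)} .
\]

The summands in \eqref{rep} are independent, identically distributed and
centred. Their two parts have variances $\tau_1^2$ and $\tau_2^2$, which are
finite by A1 and A2. When $\delta_1=1$ we have
$dM_1^c=-I(L_1\le t\le X_1)\,d\Lambda_c$. So their covariance is
\[
-E\Big[\frac{g_1(Z_1)\delta_1}{\bar G(X_1)}
\int\frac wy\,I(L_1\le t\le X_1)\,d\Lambda_c\Big]
=-\int\frac{wu}y\,d\Lambda_c=-\tau_{12}.
\]
Fubini's theorem applies because
$E[|g_1(Z_1)|I(L_1\le t\le X_1)]\le\sqrt{vy}$ and $|w|\sqrt{v/y}\le\phi$. (This
is the covariance that Sudheesh et al.\ take to be zero.) The classical central
limit theorem completes the proof.\qed

\end{document}
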